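\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dE}{\mathrm d}

\begin{document}
\begin{center}
{\bf A MAXIMUM PRINCIPLE WITH MEMORY\\ FOR IMPLICIT SWEEPING PROCESSES IN HILBERT SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We consider optimal control of implicit sweeping processes in a separable Hilbert space. The moving set is closed and convex, the velocity operator is symmetric and coercive, the remaining data are continuously differentiable with suitable bounds, and there are finitely many terminal constraints. We prove a Pontryagin maximum principle without any compactness assumption. Its adjoint equation contains a Volterra memory term, whose kernel is bounded by a variance of the derivative of the metric projection times the essential norm of one operator built from the data. For dynamics with constant linear parts, the usual memoryless principle holds for all convex sets and costs if and only if this operator is compact. In particular, Clarke's nonsmooth maximum principle fails in every infinite-dimensional separable Hilbert space, even with a scalar control, a linear cost, and a free endpoint. In another example the adjoint arc must vanish on an interval and be nonzero at the final time, so no homogeneous linear differential equation with integrably bounded coefficients can govern it.\par}

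\section{Introduction and Problem Formulation}

In Moreau's sweeping process \cite{Moreau}, a state is dragged along by the normal cone to a moving convex set; see \cite{BRB,CMNP} for recent necessary optimality conditions for such systems. In the \emph{implicit} process of Adly and Haddad \cite{AH}, the normal cone is taken at a point that depends on the velocity. This model was designed for quasistatic contact problems. Its state is a displacement field, so its natural state space is an infinite-dimensional Hilbert space.

Dang, Mordukhovich, and Nguyen \cite{DMN} studied optimal control of the implicit process in $\R^n$ with polyhedral moving sets. Their continuous-time conditions are stated for controls of bounded variation, linearly independent active normals, and a single passage from the interior to the boundary. We ask what the maximum principle is in the original Hilbert setting.

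Let $H$ be a Hilbert space. Problem $(P)$ is
\begin{equation}\label{cost}
J[x,u]:=\varphi(x(T))+\int_0^T\ell\big(t,x(t),u(t),\dot x(t)\big)\,dt\longrightarrow\min
\end{equation}
over measurable controls $u(t)\in U$ and absolutely continuous arcs $x(t)\in H$ with
\begin{equation}\label{dyn}
\dot x(t)\in f\big(t,x(t),u(t)\big)-N\big(C(t);A\dot x(t)+h(t,x(t))\big)\quad\text{a.e. }t\in[0,T],
\end{equation}
\begin{equation}\label{end}
x(0)=x_0,\qquad \Theta(x(T))\in\Omega\subset\R^m .
\end{equation}

As observed by Jourani and Vilches \cite{JV}, implicit sweeping processes are Lipschitz differential equations involving a metric projection. In $\R^n$, Clarke's maximum principle \cite{Cl76} therefore applies. In infinite dimensions, the adjoint arcs of approximating problems and the derivatives of the smoothed projection both converge only weakly, and the adjoint equation contains their product. The classical theory avoids this difficulty by assuming smoothness \cite{LY} or compactness \cite{Barbu}. Other results give weaker conclusions, such as weak stationarity in quasistatic plasticity \cite{Wachsmuth}, or Euler--Lagrange inclusions in which the argument of the coderivative is itself approximated only weakly \cite[Section~6.1]{Mord}; see Remark~\ref{rem:normal}.

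We identify the limit of the product and show that the resulting extra term cannot be avoided. Under the assumptions of Section~\ref{sec:ass}, our results are as follows.

\begin{itemize}
\item[(I)] \emph{A maximum principle with memory} (Theorem~\ref{thm:mp}). If $A=I$ and $\ell=\ell(t,u)$, its adjoint system is
\[
\dot p=-\nabla_xf^*r+\nabla_xh^*\eta,\qquad p=r+\eta,\qquad
r(t)=Q(t)p(t)+\int_t^TM(t,s)p(s)\,ds .
\]
The first two relations are the continuous form of those in \cite[Theorem~5.2]{DMN}. The operator $Q(t)$ is a generalized derivative of the projection onto $C(t)$, and the kernel $M$ obeys an explicit bound. The finite-dimensional sign condition $\la r,\eta\ra\ge0$ survives in integrated form. Apart from its assertions about signs and symmetry, the theorem holds for general Lipschitz control systems in $H$.

\item[(II)] \emph{An exact criterion} (Theorem~\ref{thm:iff}). Fix $A$ and constant operators $\nabla_xf=F$ and $\nabla_xh=K$. The principle without memory holds for all such problems if and only if $AF+K$ is compact. Otherwise there is a problem with a fixed convex body, a scalar control, and a linear cost whose optimal control strictly \emph{minimizes} the memoryless Hamiltonian on an interval.

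\item[(III)] \emph{A description of the adjoint arcs} for $A=I$, $h(t,x)=x$, $f=f(t,u)$, and $\ell=\ell(t,u)$ (Theorem~\ref{thm:model}). They satisfy the classical sign condition after one scalar component is added. Conversely, every $C^1$ arc satisfying this condition strictly is the gradient of the cost for some moving set in a larger space. In Example~\ref{ex:vanish} the adjoint arc is forced to vanish on an interval although $p(T)\ne0$.
\end{itemize}

To our knowledge, neither this form of the maximum principle nor the failure of the usual one has appeared before. Several ingredients are borrowed. Mollification of Lipschitz dynamics goes back to Warga \cite{Warga}, and the metric on controls to Ekeland \cite{Ekeland}. Memory terms in weak limits of differential equations are known from homogenization; see Tartar \cite{Tartar}. We compute ours by the projection method of Zwanzig \cite{Zwanzig} and Mori \cite{Mori}. Convex sets whose curvature has no limit at a point were used by Kruskal \cite{Kruskal} and Shapiro \cite{Shapiro} to destroy directional differentiability of projections. In our sets, the principal directions of curvature move through infinitely many dimensions as the scale decreases.

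Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:smooth} obtains approximate multipliers, and Section~\ref{sec:limit} computes their weak limits. The maximum principle is proved in Section~\ref{sec:mp} and the criterion in Section~\ref{sec:nec}. Section~\ref{sec:ex} treats the model in (III), and Section~\ref{sec:concl} discusses the scope of the results.

\section{Standing Assumptions and Basic Notions}\label{sec:ass}

We assume the following.
\begin{itemize}
\item[(H1)] $H$ is a separable real Hilbert space, $U$ is a separable metric space, $\Omega$ is closed, and $A$ is bounded, symmetric, and coercive.
\item[(H2)] $C(\cdot)$ is measurable with nonempty closed convex values, and $\dist(0;C(t))$ is bounded.
\item[(H3)] $f$ and $h$ are measurable in $t$, continuous in the other variables, and continuously Fr\'echet differentiable in $x$. The functions $\nabla_xf$, $\nabla_xh$, $f(t,0,u)$, and $h(t,0)$ are bounded.
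\item[(H4)] $\varphi$ and $\Theta$ are $C^1$. The function $\ell(t,x,u,v)$ is measurable in $t$, continuous in $(x,u,v)$, and $C^1$ in $(x,v)$. These functions and their derivatives are bounded for bounded $(x,v)$, uniformly in $(t,u)$.
\end{itemize}

Replacing the inner product by $\la A\cdot,\cdot\ra$, the set $C(t)$ by $A^{-1}C(t)$, and $h$ by $A^{-1}h$ turns \eqref{dyn} into the same inclusion with $A=I$. \emph{We make this normalization from now on}; projections, gradients, and adjoints refer to the new inner product. If $\Pi_C$ denotes the projection onto $C$, then $v\in f-N(C;v+h)$ means $v+h=\Pi_C(f+h)$. Thus \eqref{dyn} reads
\begin{equation}\label{ode}
\dot x=V(t,x,u):=\Pi\big(t,u,g(t,x,u)\big)-h(t,x),
\end{equation}
with $g=f+h$ and $\Pi(t,u,\cdot)=\Pi_{C(t)}$. We call this the \emph{sweeping case}.

Let $(P_L)$ be the more general problem \eqref{cost}, \eqref{end}, \eqref{ode}, where $g,h$ are as in (H3), while $\Pi(t,u,z)\in H$ is measurable in $t$, continuous in $u$, nonexpansive in $z\in H$, and bounded for $z=0$. Taking $g=Lx$ and $h=0$, we see that $(P_L)$ covers every right-hand side that is measurable in $t$, continuous in $u$, $L$-Lipschitz in $x$, and bounded for $x=0$.

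Fix $L>0$ with $\|\nabla_xg\|+\|\nabla_xh\|\le L$. Every control generates a unique trajectory from $x_0$, and these trajectories and their velocities are uniformly bounded.

\begin{definition}
Put $\dE(u,u'):=\operatorname{meas}\{t\mid u(t)\ne u'(t)\}$. A feasible pair $(\bar x,\bar u)$ is a \emph{local minimizer} if, for some $\varepsilon_0>0$, it minimizes $J$ over the feasible pairs with $\dE(u,\bar u)\le\varepsilon_0$.
\end{definition}

For a bounded set $U$ in a Euclidean space, this includes the $W^{1,2}\times L^2$ local minimizers of \cite{DMN}. Along a local minimizer we write
\[
\bar z(t):=g(t,\bar x(t),\bar u(t)),\qquad G(t):=\nabla_xg(t,\bar x(t),\bar u(t)),\qquad K(t):=\nabla_xh(t,\bar x(t)),
\]
and denote by $\ell_x(t),\ell_v(t)$ the gradients of $\ell$ at $(t,\bar x(t),\bar u(t),\dot{\bar x}(t))$. For a cost multiplier $\lambda$, the Hamiltonian is
\[
\mathcal H(t,p,u):=\la p,V(t,\bar x(t),u)\ra-\lambda\,\ell\big(t,\bar x(t),u,V(t,\bar x(t),u)\big).
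\]
The symbol $\partial$ stands for Clarke's generalized gradient, $N(\Omega;\cdot)$ for the limiting normal cone, and $\|G\|_e$ for the distance from $G$ to the compact operators. We abbreviate the weak operator topology as WOT. Operator functions are called measurable if their matrix entries are measurable.

\begin{definition}
Let $\Pi\colon H\to H$ be nonexpansive. Denote by $\mathcal J_\rho\Pi(z)$ the WOT-closed convex hull of the triples $(D,DD^*,D^*D)$, where $D$ runs over the G\^ateaux derivatives of $\Pi$ at points $z'$ with $\|z'-z\|<\rho$. The \emph{extended Jacobian} is $\mathcal J\Pi(z):=\bigcap_{\rho>0}\mathcal J_\rho\Pi(z)$. The \emph{variances} of $(Q,W^+,W^-)\in\mathcal J\Pi(z)$ are
\[
\Sigma^+:=W^+-QQ^*,\qquad \Sigma^-:=W^--Q^*Q .
\]
\end{definition}

The first component is the usual generalized Jacobian; cf.\ \cite{Thibault,PZ}. The conditions
\begin{equation}\label{jensen}
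QQ^*\le W^+\le I,\qquad Q^*Q\le W^-\le I
\end{equation}
define a WOT-closed convex set, so they hold on $\mathcal J_\rho\Pi(z)$. Hence the variances are positive semidefinite. Upper semicontinuity of Clarke's directional derivative gives
\begin{equation}\label{scal}
Q^*p\in\partial\la p,\Pi(\cdot)\ra(z)\qquad\text{for all }p\in H,\ (Q,W^+,W^-)\in\mathcal J\Pi(z).
\end{equation}
A projection $\Pi_C$ is a firmly nonexpansive gradient. Its G\^ateaux derivatives are therefore symmetric and satisfy $D^2\le D$; see \cite{FP}. For $\Pi=\Pi_C$ it follows that
\begin{equation}\label{proj}
0\le Q=Q^*\le I,\qquad 0\le\Sigma^+=\Sigma^-\le Q-Q^2 .
\end{equation}

\section{Smooth Approximation of the Implicit Sweeping Process}\label{sec:smooth}

Fix an orthonormal basis $(e_i)_{i\ge1}$ of $H$. Let $Y:=\sum_i2^{-i}Y_ie_i$, where the $Y_i$ are independent and uniformly distributed on $[-1,1]$. Then $\|Y\|<1$. The next lemma uses the standard argument for G\^ateaux differentiability of Lipschitz maps; cf.\ \cite{Mank}.

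\begin{lemma}\label{lem:smooth}
Let $\Pi\colon H\to H$ be nonexpansive and $\delta>0$. Then $\Pi^\delta(z):=\mathbb E\,\Pi(z+\delta Y)$ is nonexpansive, is G\^ateaux differentiable everywhere, and satisfies $\|\Pi^\delta(z)-\Pi(z)\|\le\delta$. The G\^ateaux derivative $D:=D\Pi(z+\delta Y)$ exists almost surely, and
\begin{equation}\label{triple}
\big(D\Pi^\delta(z),\ \mathbb E\,DD^*,\ \mathbb E\,D^*D\big)\in\mathcal J_\delta\Pi(z).
\end{equation}
\end{lemma}

\begin{proof}
Rademacher's theorem holds for Lipschitz maps from $\R^n$ into $H$. By Fubini's theorem, almost surely $\Pi$ is differentiable at $z+\delta Y$ along $\operatorname{span}(e_1,\dots,e_n)$ for every $n$. Since $\Pi$ is Lipschitz, it is then G\^ateaux differentiable there. Dominated convergence gives $D\Pi^\delta(z)=\mathbb ED$, and \eqref{triple} follows from the separation theorem. The other assertions are immediate.
\end{proof}

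\begin{proposition}\label{prop:approx}
Let $(\bar x,\bar u)$ be a local minimizer of $(P_L)$. There are $\lambda\ge0$ and $\xi\in N(\Omega;\Theta(\bar x(T)))$ with $\lambda^2+\|\xi\|^2=1$, uniformly bounded equi-Lipschitz arcs $p_k$, and measurable triples $(Q_k,W_k^+,W_k^-)$ satisfying \eqref{jensen}, such that the following assertions hold.
\begin{itemize}
\item[\rm(a)] With $\pi_k:=p_k-\lambda\ell_v$ and some $\varrho_k\to0$ in $L^2(0,T;H)$,
\begin{equation}\label{adjk}
-\dot p_k=G^*Q_k^*\pi_k-K^*\pi_k-\lambda\ell_x+\varrho_k .
\end{equation}
Moreover, $-p_k(T)\to\lambda\nabla\varphi(\bar x(T))+\nabla\Theta(\bar x(T))^*\xi$ in norm.
\item[\rm(b)] For a.e.\ $t$ and every $\rho>0$, we have $(Q_k,W_k^+,W_k^-)(t)\in\mathcal J_\rho\Pi(t,\bar u(t),\cdot)(\bar z(t))$ for all large $k$.
\item[\rm(c)] For a.e.\ $t$ and all $u\in U$, $\ \limsup_k\big[\mathcal H(t,p_k(t),u)-\mathcal H(t,p_k(t),\bar u(t))\big]\le0$.
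\end{itemize}
In the sweeping case $0\le Q_k=Q_k^*\le I$. If $\nabla_xg$ and $\nabla_xh$ are constant and $\ell=\ell(t,u)$, then $\varrho_k=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Two applications of Ekeland's principle.}
The set $\mathcal B:=\{u\mid\dE(u,\bar u)\le\varepsilon_0\}$ is complete in the metric $\dE$ \cite{Ekeland}. Put $\mathcal E(u):=(J[x,u],\Theta(x(T)))$, where $x$ is the trajectory of $u$. Define $V^\delta$ and $\mathcal E^\delta$ in the same way with $\Pi^\delta$ in place of $\Pi$. By Gronwall's inequality there is $c$ such that, for $\delta\le1$, both $\mathcal E$ and $\mathcal E^\delta$ are $c$-Lipschitz and $\|\mathcal E^\delta-\mathcal E\|\le c\delta$.

Let $\varepsilon=2^{-k}<\varepsilon_0/2$ and $\Gamma:=(-\infty,J[\bar x,\bar u]-\varepsilon^2]\times\Omega$. The function $\phi:=\dist(\mathcal E(\cdot);\Gamma)$ is positive on $\mathcal B$, and $\phi(\bar u)\le\varepsilon^2$. Ekeland's principle yields $u'$ with $\dE(u',\bar u)\le\varepsilon$ that minimizes $\phi+\varepsilon\dE(\cdot,u')$ on $\mathcal B$.

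Put $\phi^\delta:=\dist(\mathcal E^\delta(\cdot);\Gamma)$. Then $u'$ minimizes $\phi^\delta+\varepsilon\dE(\cdot,u')$ up to $2c\delta$. A second application yields $u_k$ with $\dE(u_k,u')\le2c\delta/\varepsilon$ and
\begin{equation}\label{eke}
\phi^\delta(u)+2\varepsilon\dE(u,u_k)\ge\phi^\delta(u_k)\qquad\text{for all }u\in\mathcal B .
\end{equation}
Since $\phi(u')>0$, we can choose $\delta=\delta_k\le\varepsilon$ so small that $\dE(u_k,u')\le\varepsilon$ and $\phi^\delta(u_k)>0$.

Let $\gamma_k$ be a point of $\Gamma$ nearest to $\mathcal E^\delta(u_k)$, and let $(\lambda_k,\xi_k)$ be the unit vector along $\mathcal E^\delta(u_k)-\gamma_k$. It is a proximal normal to $\Gamma$ at $\gamma_k$. As $\phi^\delta(u)\le\|\mathcal E^\delta(u)-\gamma_k\|$, inequality \eqref{eke} gives, for fixed $k$,
\begin{equation}\label{eke2}
\big\la(\lambda_k,\xi_k),\mathcal E^\delta(u)-\mathcal E^\delta(u_k)\big\ra\ge-2\varepsilon\dE(u,u_k)-O\big(\dE(u,u_k)^2\big).
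\end{equation}

\textbf{Step 2: Needle variations.}
Let $x_k$ be the trajectory of $u_k$ for $V^\delta$. Evaluate the derivatives $G_k,K_k,\ell_x^k,\ell_v^k$ along $(x_k,u_k)$. Let $(Q_k,W_k^+,W_k^-)(t)$ be the triple \eqref{triple} for $\Pi(t,u_k(t),\cdot)$ at $g(t,x_k(t),u_k(t))$. It is measurable, since derivatives are limits of difference quotients. Define $p_k$ by
\begin{equation}\label{adjk0}
\begin{aligned}
-\dot p_k&=(Q_kG_k-K_k)^*(p_k-\lambda_k\ell_v^k)-\lambda_k\ell_x^k,\\
-p_k(T)&=\lambda_k\nabla\varphi(x_k(T))+\nabla\Theta(x_k(T))^*\xi_k .
\end{aligned}
\end{equation}
These arcs are uniformly bounded and equi-Lipschitz.

Fix $u$ in a countable dense subset of $U$. Let $\Delta V(t)$ and $\Delta\ell(t)$ be the increments of $V^\delta(t,x_k(t),\cdot)$ and of $\ell(t,x_k(t),\cdot,V^\delta(t,x_k(t),\cdot))$ from $u_k(t)$ to $u$. Let $\tau\in(0,T)$ be a Lebesgue point of both, and replace $u_k$ by $u$ on $[\tau-\theta,\tau]$. On $[\tau,T]$ the new trajectory is $x_k+\theta y+o(\theta)$, where
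\[
\dot y=(Q_kG_k-K_k)y,\qquad y(\tau)=\Delta V(\tau).
\]
Indeed, by G\^ateaux differentiability and dominated convergence, $x_k+\theta y$ solves the equation on $[\tau,T]$ with an $L^1$ error $o(\theta)$, and Gronwall's inequality applies. The running cost is expanded in the same way. By \eqref{adjk0},
\[
\tfrac d{dt}\la p_k,y\ra=\lambda_k\big(\la\ell_x^k,y\ra+\la\ell_v^k,\dot y\ra\big).
\]
Dividing \eqref{eke2} by $\theta$ and letting $\theta\downarrow0$, we thus obtain
\begin{equation}\label{maxk}
\la p_k(\tau),\Delta V(\tau)\ra-\lambda_k\Delta\ell(\tau)\le2^{1-k}.
\end{equation}
By continuity in $u$, for a.e.\ $\tau$ this holds for all $u\in U$.

\textbf{Step 3: Convergence of the coefficients.}
Since $\sum_k\dE(u_k,\bar u)<\infty$, for a.e.\ $t$ we have $u_k(t)=\bar u(t)$ for large $k$. Also $x_k\to\bar x$ uniformly, $\dot x_k\to\dot{\bar x}$ a.e., and $\gamma_k\to\mathcal E(\bar u)$. Along a subsequence, $(\lambda_k,\xi_k)$ tends to a pair $(\lambda,\xi)$ as stated. The functions $G_k,K_k,\ell_x^k,\ell_v^k$ converge boundedly, and in norm for a.e.\ $t$, to $G,K,\ell_x,\ell_v$. Now (a), (b), and (c) follow from \eqref{adjk0}, \eqref{triple}, and \eqref{maxk}, respectively. The last two assertions follow from the construction.
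\end{proof}

\section{Weak Limits of Adjoint Systems}\label{sec:limit}

For uniformly bounded measurable operator functions on an interval or a triangle, we write $X_k\wto X$ if
\[
\int\la a,X_kb\ra\to\int\la a,Xb\ra
\]
for all square integrable $H$-valued functions $a,b$. This is equivalent to weak$^*$ convergence of every matrix entry in $L^\infty$. Hence every uniformly bounded sequence has a convergent subsequence.

\begin{lemma}\label{lem:limit}
Let uniformly bounded equi-Lipschitz arcs $p_k$ satisfy \eqref{adjk}, with $\varrho_k\to0$ in $L^2$ and $p_k(T)$ convergent in norm. Let $(Q_k,W_k^+,W_k^-)$ satisfy \eqref{jensen} and converge in the above sense to a triple $(Q,W^+,W^-)$ with variances $\Sigma^\pm$. Then, along a subsequence, $p_k(t)\wto p(t)$ for all $t$ and $r_k:=Q_k^*\pi_k\wto r$ in $L^2$. With $\pi:=p-\lambda\ell_v$, the limits satisfy
\begin{equation}\label{adj}
-\dot p=G^*r-K^*\pi-\lambda\ell_x,\qquad r(t)=Q(t)^*\pi(t)+\int_t^TM(t,s)\pi(s)\,ds ,
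\end{equation}
where $M$ is measurable and, for a.e.\ $(t,s)$ with $t<s$ and all $a,b\in H$,
\begin{equation}\label{bound}
|\la a,M(t,s)b\ra|\le e^{L(s-t)}\,\|G(s)\|_e\,\la\Sigma^-(t)a,a\ra^{1/2}\la\Sigma^+(s)b,b\ra^{1/2}.
\end{equation}
If $0\le Q_k=Q_k^*\le I$, then also
\begin{equation}\label{sign}
\int_t^Te^{3Ls}\la r(s),\pi(s)-r(s)\ra\,ds\ge0\qquad\text{for all }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence along which every coordinate of $p_k$ converges uniformly and $r_k$ converges weakly. This defines $p$ and $r$ and gives the first equation in \eqref{adj}. The difference $\hat p_k:=p_k-p=\pi_k-\pi$ satisfies
\begin{equation}\label{diff}
-\dot{\hat p}_k=G^*(r_k-r)-K^*\hat p_k+\varrho_k,\qquad\|\hat p_k(T)\|\to0 .
\end{equation}

\textbf{Step 1: The weakly vanishing part of the adjoint arc.}
Let $R_j$ be the orthogonal projection onto $\{e_1,\dots,e_j\}^\perp$, with $R_j=0$ if $j\ge\dim H$. Choose $j(k)\to\infty$ so slowly that $(I-R_{j(k)})\hat p_k\to0$ uniformly. Put $y_k:=R_{j(k)}\hat p_k$ and $D_k:=Q_k-Q$. Then, uniformly in $t$,
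\begin{equation}\label{rk}
r_k=Q^*\pi+D_k^*\pi+Q_k^*y_k+o(1).
\end{equation}
Insert this into \eqref{diff} and apply $R_{j(k)}$. The function $G^*(Q^*\pi-r)$ does not depend on $k$, so its image under $R_{j(k)}$ tends to zero in $L^2$. Hence
\[
-\dot y_k=R_{j(k)}(G^*Q_k^*-K^*)y_k+R_{j(k)}G^*D_k^*\pi+o(1)\qquad\text{in }L^2 .
\]
Let $\Phi_k(t,s)$ be the backward propagator of the homogeneous part, so that $\|\Phi_k(t,s)\|\le e^{L(s-t)}$. Then, uniformly in $t$,
\begin{equation}\label{duh}
y_k(t)=\int_t^T\Phi_k(t,s)R_{j(k)}G(s)^*D_k(s)^*\pi(s)\,ds+o(1).
\end{equation}

\textbf{Step 2: The kernel.}
Along a further subsequence,
\[
M_k(t,s):=D_k(t)^*\Phi_k(t,s)R_{j(k)}G(s)^*D_k(s)^*\wto M(t,s).
\]
In \eqref{rk}, write $Q_k^*y_k=Q^*y_k+D_k^*y_k$. Both $D_k^*\pi$ and $Q^*y_k$ tend weakly to zero. By \eqref{duh},
\[
D_k(t)^*y_k(t)=\int_t^TM_k(t,s)\pi(s)\,ds+o(1),
\]
and this converges weakly in $L^2$ to $\int_t^TM(t,s)\pi(s)\,ds$. Thus \eqref{adj} holds.

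\textbf{Step 3: The bound.}
Fix $j$, vectors $a,b\in H$, and $\theta>0$. If $j(k)\ge j$, then
\[
|\la a,M_k(t,s)b\ra|\le\tfrac12e^{L(s-t)}\|R_jG(s)^*\|\big(\theta\|D_k(t)a\|^2+\theta^{-1}\|D_k(s)^*b\|^2\big).
\]
By \eqref{jensen},
\[
\|D_ka\|^2\le\la W_k^-a,a\ra-2\la Q_ka,Qa\ra+\|Qa\|^2,
\]
and the right-hand side converges weakly$^*$ to $\la\Sigma^-a,a\ra$. The same argument applies to $\|D_k^*b\|^2$ and $\Sigma^+$. Therefore, for a.e.\ $(t,s)$,
\[
|\la a,M(t,s)b\ra|\le\tfrac12e^{L(s-t)}\|R_jG(s)^*\|\big(\theta\la\Sigma^-(t)a,a\ra+\theta^{-1}\la\Sigma^+(s)b,b\ra\big).
\]
We have $\|R_jG^*\|\to\|G\|_e$, because $I-R_j$ has finite rank and $\|R_jX\|\to0$ for compact $X$. Let $a,b,\theta$ run over countable dense sets, let $j\to\infty$, and minimize over $\theta$. This gives \eqref{bound}.

\textbf{Step 4: The sign condition.}
Put $\omega_k:=2r_k-\pi_k$, $\omega:=2r-\pi$, and $\hat\omega_k:=\omega_k-\omega$. If $0\le Q_k=Q_k^*\le I$, then $\|\omega_k\|\le\|\pi_k\|$. Since $r_k-r=(\hat\omega_k+\hat p_k)/2$, equation \eqref{diff} gives
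$\|\dot{\hat p}_k\|\le\frac L2\|\hat\omega_k\|+L\|\hat p_k\|+\|\varrho_k\|$. Consequently,
\[
-\frac d{ds}\big(e^{3Ls}\|\hat p_k\|^2\big)\le e^{3Ls}\Big(\frac L2\big(\|\hat\omega_k\|^2-\|\hat p_k\|^2\big)+2\|\hat p_k\|\,\|\varrho_k\|\Big).
\]
Integration over $[t,T]$ shows that $\liminf_k\int_t^Te^{3Ls}(\|\hat\omega_k\|^2-\|\hat p_k\|^2)\,ds\ge0$. By weak convergence,
\[
\int_t^Te^{3Ls}\big(\|\pi\|^2-\|\omega\|^2\big)ds
=\int_t^Te^{3Ls}\big(\|\pi_k\|^2-\|\omega_k\|^2+\|\hat\omega_k\|^2-\|\hat p_k\|^2\big)ds+o(1).
\]
So the left-hand side is nonnegative. As $\|\pi\|^2-\|\omega\|^2=4\la r,\pi-r\ra$, this is \eqref{sign}.
\end{proof}

\section{Necessary Optimality Conditions with Memory}\label{sec:mp}

\begin{theorem}\label{thm:mp}
Let $(\bar x,\bar u)$ be a local minimizer of $(P)$ under {\rm(H1)--(H4)}, or more generally of $(P_L)$. Then there are $\lambda\ge0$, $\xi\in\R^m$, a Lipschitz arc $p\colon[0,T]\to H$, a measurable operator kernel $M$, and a measurable selection
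\[
(Q,W^+,W^-)(t)\in\mathcal J\Pi(t,\bar u(t),\cdot)(\bar z(t))\quad\text{a.e.}
\]
with variances $\Sigma^\pm(t)$, for which the following conditions hold with $\pi:=p-\lambda\ell_v$.
\begin{itemize}
\item[\rm(i)] {\bf Adjoint equation with memory.} For a.e.\ $t$,
\[
-\dot p=G^*r-K^*\pi-\lambda\ell_x,\qquad r(t):=Q(t)^*\pi(t)+\int_t^TM(t,s)\pi(s)\,ds .
\]
\item[\rm(ii)] {\bf Size of the memory.} The kernel $M$ satisfies \eqref{bound}.
\item[\rm(iii)] {\bf Transversality and nontriviality.}
\[
-p(T)=\lambda\nabla\varphi(\bar x(T))+\nabla\Theta(\bar x(T))^*\xi,\qquad\xi\in N\big(\Omega;\Theta(\bar x(T))\big),\qquad\lambda^2+\|\xi\|^2=1 .
\]
\item[\rm(iv)] {\bf Maximum condition.} $\mathcal H(t,p(t),\bar u(t))=\max_{u\in U}\mathcal H(t,p(t),u)$ for a.e.\ $t$.
\item[\rm(v)] {\bf Sign conditions.} In the sweeping case, \eqref{proj} holds a.e.\ and \eqref{sign} holds.
\end{itemize}
\end{theorem}

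\begin{proof}
Take the objects of Proposition~\ref{prop:approx}, pass to a subsequence along which the triples converge, and apply Lemma~\ref{lem:limit}. This gives (i)--(iii), and \eqref{sign} in the sweeping case. Since $\mathcal H$ is continuous and affine in $p$, and $p_k(t)\wto p(t)$, Proposition~\ref{prop:approx}(c) gives (iv).

It remains to locate the limiting triple. The linear map $X\mapsto(2^{-i-j}\la e_i,Xe_j\ra)_{i,j}$ embeds the contractions into an $\ell^2$ space, whose norm induces the WOT on them. By Mazur's lemma in $L^2(0,T;\ell^2)$, suitable convex combinations of tails of our sequence of triples converge to $(Q,W^+,W^-)(t)$ in the WOT for a.e.\ $t$. The sets in Proposition~\ref{prop:approx}(b) are convex and WOT-closed, so they all contain this limit. Thus it belongs to the extended Jacobian, which also gives \eqref{proj} in the sweeping case.
\end{proof}

\begin{definition}
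The \emph{memoryless principle} holds at $(\bar x,\bar u)$ if there are $\lambda\ge0$, $\xi$, and an absolutely continuous arc $p$ satisfying (iii), (iv), and
\begin{equation}\label{local}
-\dot p(t)\in G(t)^*\,\partial\big\la\pi(t),\Pi(t,\bar u(t),\cdot)\big\ra(\bar z(t))-K(t)^*\pi(t)-\lambda\ell_x(t)\quad\text{a.e.}
\end{equation}
\end{definition}

Suppose that $\ell=\ell(t,u)$, as in all our examples. Then Clarke's adjoint inclusion $-\dot p\in\partial_x\la p,V(t,\bar x,\bar u)\ra$ implies \eqref{local} by the chain rule \cite[Theorem~2.3.10]{Cl83}. So a counterexample to the memoryless principle is also a counterexample to Clarke's form of the maximum principle.

\begin{corollary}\label{cor:compact}
In the setting of Theorem~\ref{thm:mp}, the memoryless principle holds if $G(t)$ is compact for a.e.\ $t$.
\end{corollary}

\begin{proof}
By \eqref{bound}, $M=0$. Now use (i) and \eqref{scal}.
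\end{proof}

In the original notation of \eqref{dyn}, the hypothesis says that $A\nabla_xf+\nabla_xh$ is compact along the minimizer. For $H=\R^n$ it always holds, and the corollary is a form of Clarke's theorem. In the sweeping case, \eqref{proj} and \eqref{bound} also show that the memory acts only in directions in which $Q$ fails to be an orthogonal projection.

\section{Necessity of the Memory Term}\label{sec:nec}

\subsection{Convex bodies with scale-dependent curvature}

Let $H=H_0\oplus\R\nu$ be an orthogonal decomposition with $\|\nu\|=1$. Let $S^\pm_\sigma$, $\sigma\ge0$, be two $C^2$ paths of symmetric operators on $H_0$. Assume that, for some $\mu>0$, we have $S_\sigma^\pm\ge\mu I$, and the paths and their first two derivatives are bounded by $1/\mu$. For $\theta\in(0,1]$ put
\[
\sigma(\rho):=\theta\log\log(e+1/\rho),\qquad
\psi^\pm(w):=\tfrac12\big\la S^\pm_{\sigma(\|w\|)}w,w\big\ra,\qquad\psi^\pm(0):=0,
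\]
\begin{equation}\label{lens}
C:=\big\{w+\alpha\nu\;\big|\;w\in H_0,\ \psi^-(w)-1\le\alpha\le1-\psi^+(w)\big\}.
\end{equation}
As $\rho\downarrow0$, we have $\sigma(\rho)\to\infty$, while
\begin{equation}\label{slow}
\sigma(\kappa\rho)-\sigma(\rho)\to0\quad\text{uniformly for $\kappa$ in compact subsets of }(0,\infty).
\end{equation}
For real $\zeta$ with $|\zeta|\ne1$, define operators on $H$ by
\[
Q_\sigma^\zeta:=I\quad\text{if }|\zeta|<1,\qquad
Q^\zeta_\sigma:=\big(I+(|\zeta|-1)S_\sigma^\pm\big)^{-1}\oplus0\quad\text{if }\pm\zeta>1 .
\]

\begin{lemma}\label{lem:lens}
If $\theta$ is small enough in terms of $\mu$, then $C$ is a bounded closed convex set with $0\in\operatorname{int}C$, and the following hold for $|\zeta|\ne1$.
\begin{itemize}
\item[\rm(a)] For each $R>0$, uniformly in $\|y\|\le R\rho$ as $\rho\downarrow0$,
\[
\Pi_C(\zeta\nu+y)=\Pi_C(\zeta\nu)+Q^\zeta_{\sigma(\rho)}y+o(\rho).
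\]
\item[\rm(b)] If $Q^\zeta_\sigma\to Q_\infty$ in the WOT as $\sigma\to\infty$, then $\partial\la p,\Pi_C(\cdot)\ra(\zeta\nu)=\{Q_\infty p\}$ for all $p\in H$.
\end{itemize}
\end{lemma}

\begin{proof}
Direct differentiation gives $\rho|\sigma'(\rho)|+\rho^2|\sigma''(\rho)|\le3\theta/\log(e+1/\rho)$. Hence $\psi^\pm$ is $C^1$, with $\nabla\psi^\pm(w)=O(\|w\|)$, and is $C^2$ away from the origin, with
\begin{equation}\label{hess}
\big\|\nabla^2\psi^\pm(w)-S^\pm_{\sigma(\|w\|)}\big\|\le\frac{c_\mu\theta}{\log(e+1/\|w\|)} .
\end{equation}
For $c_\mu\theta\le\mu$ the functions $\psi^\pm$ are convex, and the stated properties of $C$ follow. If $|\zeta|<1$, then $\Pi_C$ is the identity near $\zeta\nu$. By symmetry it suffices to treat $\zeta=1+n$ with $n>0$. We drop the superscripts.

Here $\Pi_C(\zeta\nu)=\nu$. For small $y$, only the upper constraint in \eqref{lens} is active at the projection of $\zeta\nu+y$. Thus $\Pi_C(\zeta\nu+y)=w+(1-\psi(w))\nu$, where
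\[
\zeta\nu+y=\Xi(w,\beta):=w+\beta\nabla\psi(w)+\big(1-\psi(w)+\beta\big)\nu .
\]
The pair $(w,\beta)$ depends continuously on $y$ and tends to $(0,n)$ as $y\to0$. The $H_0$-component of $y$ is $y_0=w+\beta\nabla\psi(w)$, so $\|w\|\le\|y_0\|\le c\|w\|$.

If $y_0\ne0$, then $\Xi$ is $C^1$ near $(w,\beta)$. By \eqref{hess}, its derivative differs in norm from $(I+nS_{\sigma(\|w\|)})\oplus1$ by $o(1)$ as $y\to0$. The inverse function theorem and \eqref{slow} show that, near $\zeta\nu$, the map $\Pi_C$ is $C^1$ off the axis $\R\nu$, and
\begin{equation}\label{key}
\big\|D\Pi_C(\zeta\nu+y)-Q_{\sigma(\|y_0\|)}\big\|\to0\qquad\text{as }y\to0,\ y_0\ne0 .
\end{equation}

To prove (a), we may assume $y_0\ne0$ by continuity. Since $Q_\sigma\nu=0$, integrating \eqref{key} gives
\[
\Pi_C(\zeta\nu+y)-\nu-Q_{\sigma(\rho)}y=\int_0^1\big(Q_{\sigma(\kappa\|y_0\|)}-Q_{\sigma(\rho)}\big)y_0\,d\kappa+o(\rho).
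\]
Fix $\epsilon>0$. The values of $\kappa$ with $\kappa\|y_0\|<\epsilon\rho$ contribute at most $2\epsilon\rho$. The others contribute $o(\rho)$, by \eqref{slow} and the Lipschitz continuity of $\sigma\mapsto Q_\sigma$. This proves (a).

Under the hypothesis of (b), \eqref{key} gives $\la p,D\Pi_C(z)a\ra\to\la p,Q_\infty a\ra$ as $z\to\zeta\nu$ off the axis. A segment starting off the axis meets it at most once. Integrating along such segments and using continuity, we find that Clarke's directional derivative of $\la p,\Pi_C(\cdot)\ra$ at $\zeta\nu$ in direction $a$ equals $\la Q_\infty p,a\ra$.
\end{proof}

Next let the paths $S^\pm_\sigma(t)$ depend norm-continuously on $t$, with a common $\mu$ and $\theta$. The resulting bodies $C(t)$ satisfy (H2). Let $F,K$ be bounded operators and $G=F+K$. Let $\zeta(\cdot)$ be continuous with $|\zeta|\ne1$ a.e. Define $\bar x$ and a continuous force $a$ by
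\begin{equation}\label{ref}
\dot{\bar x}=\Pi_{C(t)}(\zeta(t)\nu)-K\bar x,\qquad\bar x(0)=0,\qquad a(t):=\zeta(t)\nu-G\bar x(t).
\end{equation}
Then $\bar x$ solves
\begin{equation}\label{free}
\dot x=\Pi_{C(t)}(Gx+a(t))-Kx,\quad\text{that is,}\quad\dot x\in Fx+a(t)-N\big(C(t);\dot x+Kx\big).
\end{equation}
Write $x(\cdot\,;t_0,y)$ for the solution with value $\bar x(t_0)+y$ at $t_0$. Put $Q_\sigma(t):=Q_\sigma^{\zeta(t)}$, formed with $S^\pm_\sigma(t)$, and let $X_\sigma(t,t_0)$ be the propagator of $\dot y=(Q_\sigma(t)G-K)y$.

\begin{lemma}\label{lem:lin}
For each $R>0$, uniformly in $\|y\|\le R\rho$ as $\rho\downarrow0$,
\[
x(T;t_0,y)=\bar x(T)+X_{\sigma(\rho)}(T,t_0)y+o(\rho).
\]
\end{lemma}

\begin{proof}
Insert $\bar x(t)+X_{\sigma(\rho)}(t,t_0)y$ into the differential equation \eqref{free}. The residual is $O(\rho)$ uniformly in $t$ and $y$. By Lemma~\ref{lem:lens}(a), for a.e.\ $t$ it is $o(\rho)$ uniformly in $y$. Dominated convergence and Gronwall's inequality finish the proof.
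\end{proof}

So the true response to a small perturbation is governed by the propagators of $Q_\sigma G-K$. The memoryless adjoint equation sees only the propagator of their weak limit. The next proof uses the difference between the two.

\subsection{The compactness criterion}

\begin{theorem}\label{thm:iff}
Let $H$ and $A$ be as in {\rm(H1)}, and let $F,K$ be bounded operators on $H$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The operator $AF+K$ is compact.
\item[\rm(b)] The memoryless principle holds at every local minimizer of every problem $(P)$ satisfying {\rm(H1)--(H4)} with this $A$ and with $\nabla_xf\equiv F$, $\nabla_xh\equiv K$.
\end{itemize}
If {\rm(a)} fails, then {\rm(b)} fails at a global minimizer of a problem with a fixed bounded convex body $C$, a linear terminal cost, no running cost, no terminal constraint, $U=[0,1]$, and
\[
f(t,x,u)=Fx+a(t)+\chi(t)ub,\qquad h(t,x)=Kx,
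\]
where $a$ and $\chi$ are continuous and $b\in H$.
\end{theorem}

\begin{proof}
After the normalization $A=I$, condition (a) says that $G=F+K$ is compact. So (a) implies (b) by Corollary~\ref{cor:compact}. Suppose that $G$ is not compact.

\textbf{Step 1: The convex body.}
Choose $b$ such that $b':=Gb$ is a unit vector. Choose orthonormal vectors $\nu,c$ orthogonal to $b$ and $b'$. By the spectral theorem for $G^*G$, there are $\gamma>0$ and an infinite-dimensional closed subspace on which $\|Gw\|\ge\gamma\|w\|$. After passing to a subspace of finite codimension in it, we may assume that $w$ and $Gw$ are orthogonal to $\nu,c,b'$ for all its elements $w$.

Take an orthonormal sequence $(w_j)_{j\ge0}$ in this subspace. Let $\vartheta\colon[0,1]\to[0,\pi/2]$ be smooth, equal to $0$ near $0$ and to $\pi/2$ near $1$. Put
\begin{equation}\label{path}
w_\sigma:=\cos\vartheta(\sigma-j)\,w_j+\sin\vartheta(\sigma-j)\,w_{j+1},\qquad j\le\sigma\le j+1 .
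\end{equation}
This is a smooth path of unit vectors with bounded derivatives, and $w_\sigma\wto0$ as $\sigma\to\infty$. With $(y\otimes y')z:=\la y',z\ra y$, define
\[
Z_\sigma:=c\otimes Gw_\sigma+Gw_\sigma\otimes c+b'\otimes w_\sigma+w_\sigma\otimes b' .
\]
These operators are symmetric, tend to zero in the WOT, and satisfy $Z_\sigma\nu=0$, $Z_\sigma c=Gw_\sigma$, and $Z_\sigma b'=w_\sigma$. Hence
\begin{equation}\label{gain}
\la c,Z_\sigma GZ_\sigma Gb\ra=\|Gw_\sigma\|^2\ge\gamma^2 .
\end{equation}

Let $H_0:=\nu^\perp$, $Q_\infty:=\frac12I\oplus0$, and $Q_\sigma:=Q_\infty+\epsilon Z_\sigma$, where $\epsilon>0$ satisfies $\epsilon\sup_\sigma\|Z_\sigma\|\le\frac14$. Define $C$ by \eqref{lens} with
\[
S^\pm_\sigma:=(Q_\sigma|_{H_0})^{-1}-I .
\]
Then $\frac13I\le S_\sigma^\pm\le3I$, Lemma~\ref{lem:lens} applies, and $Q^\zeta_\sigma=Q_\sigma$ for $\zeta=2$.

\textbf{Step 2: The cost.}
Put $\Lambda_\sigma:=Q_\sigma G-K$ for $\sigma\le\infty$. Uniformly in $\sigma$ as $\tau\downarrow0$,
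\[
e^{\tau\Lambda_\sigma}-e^{\tau\Lambda_\infty}
=\tau\epsilon Z_\sigma G+\frac{\tau^2}2\big(\epsilon Z_\sigma G\Lambda_\infty+\epsilon\Lambda_\infty Z_\sigma G+\epsilon^2Z_\sigma GZ_\sigma G\big)+O(\tau^3).
\]
The displayed terms that are linear in $Z_\sigma$ tend to zero in the WOT. Put $\beta:=\epsilon^2\gamma^2/4$. Since $c\perp b$, for small $\tau$ there is a vector $c_\tau=c+O(\tau)b$ with
\begin{equation}\label{wrong}
\la c_\tau,e^{\tau\Lambda_\infty}b\ra=-\beta\tau^2 .
\end{equation}
By \eqref{gain}, $\liminf_{\sigma\to\infty}\la c_\tau,e^{\tau\Lambda_\sigma}b\ra\ge\beta\tau^2-O(\tau^3)$. Fix $\tau>0$ so small that
\begin{equation}\label{right}
\la c_\tau,e^{\tau\Lambda_\sigma}b\ra\ge\beta\tau^2/2\qquad\text{for all large finite }\sigma .
\end{equation}
The cost is $J=\la c_\tau,x(T)\ra$.

\textbf{Step 3: The optimal control.}
Let $T=2\delta+\tau$, with $\delta>0$ to be chosen. Let $\zeta$ equal $0$ on $[0,\delta]$, equal $2$ on $[2\delta,T]$, and be affine in between. Define $\bar x$ and $a$ by \eqref{ref}, and put $x_0=0$. Both $\bar x$ and $a$ vanish on $[0,\delta]$. Let $\chi$ be continuous, positive on $(0,\delta)$, and zero elsewhere.

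For a control $u$ with values in $[0,1]$, put $\rho:=\int_0^T\chi u\,dt$. If $\max\chi$ is small, then $Gx+\chi ub\in C$ on $[0,\delta]$, so $\dot x=Fx+\chi ub$ there. On $[\delta,2\delta]$, the arcs $x$ and $\bar x$ solve the same $L$-Lipschitz equation. Consequently
\[
x(2\delta)-\bar x(2\delta)=\rho b+O(\delta\rho),
\]
with a constant independent of $u$, $\chi$, and $\delta\le1$. For $\rho>0$, Lemma~\ref{lem:lin} gives
\[
\la c_\tau,x(T)-\bar x(T)\ra=\rho\la c_\tau,e^{\tau\Lambda_{\sigma(\rho)}}b\ra+O(\delta\rho)+o(\rho).
\]
Choose first $\delta$ and then $\max\chi$ small. By \eqref{right}, the right-hand side is then at least $\beta\tau^2\rho/4$ for every control with $\rho>0$. If $\rho=0$, then $x=\bar x$. Thus $\bar u=0$ is globally optimal, and $\bar x$ is the only optimal trajectory.

\textbf{Step 4: Failure of the memoryless principle.}
Let $p$ satisfy (iii) and \eqref{local}. There is no terminal constraint, so $\lambda=1$ and $p(T)=-c_\tau$. By Lemma~\ref{lem:lens}(b), $-\dot p=\Lambda_\infty^*p$ on $[2\delta,T]$. On $[0,2\delta]$ we have $\|\dot p\|\le L\|p\|$. Hence \eqref{wrong} gives
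\[
\la p(t),b\ra=\beta\tau^2+O(\delta)>0\qquad\text{on }[0,\delta],
\]
provided that $\delta$ was chosen small enough. For $t\in(0,\delta)$, the function $\mathcal H(t,p(t),u)=\chi(t)u\la p(t),b\ra$ is strictly increasing in $u$. So $\bar u(t)=0$ is its only minimizer on $[0,1]$, and (iv) fails.
\end{proof}

Taking $A=K=I$ and $F=0$, we obtain the following.

\begin{corollary}
Clarke's maximum principle for Lipschitz control systems fails in every infinite-dimensional separable Hilbert space, even with a scalar control, a linear terminal cost, and a free endpoint.
\end{corollary}

\section{Examples}\label{sec:ex}

We now consider the model process
\begin{equation}\label{model}
\dot x\in f(t,u)-N\big(C(t);\dot x+x\big)
\end{equation}
with a running cost $\ell=\ell(t,u)$. Here $G=K=I$ and $\dot p=p-r$. The pointwise sign condition $\la r,p-r\ra\ge0$ of the finite-dimensional theory reads $\|\dot p\|^2\le\la p,\dot p\ra$.

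Let $E$ be a separable Hilbert space, $H_0:=E\oplus\ell^2$, and $H:=H_0\oplus\R\nu$. Let $w_\sigma$ be the path \eqref{path} through the standard basis of $\ell^2$. Define isometries
\[
\iota_\sigma\colon E\oplus\R\to H_0,\qquad\iota_\sigma(q,d):=q+dw_\sigma .
\]
Given norm-continuous families $\widetilde S^\pm(t)$ of symmetric coercive operators on $E\oplus\R$, put
\[
S^\pm_\sigma(t):=\iota_\sigma\widetilde S^\pm(t)\iota_\sigma^*+I-\iota_\sigma\iota_\sigma^* .
\]
Define $C(t)$ by \eqref{lens}; this set does not move if $\widetilde S^\pm$ are constant. Given $\zeta$ as in \eqref{ref}, define $\bar x$ and $a$ with $G=K=I$. Put $\widetilde Q(t):=(I+(|\zeta(t)|-1)\widetilde S^\pm(t))^{-1}$ if $\pm\zeta(t)>1$, and $\widetilde Q(t):=I$ otherwise.

\begin{proposition}\label{prop:grad}
Let $c\in E$, and let $\tilde q=(q,d)\colon[0,T]\to E\oplus\R$ solve
\begin{equation}\label{dil}
\dot{\tilde q}=(I-\widetilde Q(t))\tilde q,\qquad\tilde q(T)=(c,0).
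\end{equation}
Then $q(t)$ is the Hadamard gradient of the cost $\la c,x(T)\ra$ with respect to the state at time $t$. That is, for each $t$, uniformly for $y$ in compact subsets of $H$,
\[
\la c,x(T;t,\rho y)-\bar x(T)\ra=\rho\la q(t),y\ra+o(\rho)\qquad\text{as }\rho\downarrow0 .
\]
\end{proposition}

\begin{proof}
The operators $Q_\sigma(t)$ are symmetric, and $Q_\sigma(t)\iota_\sigma=\iota_\sigma\widetilde Q(t)$. Therefore
\[
X_\sigma(T,t)^*c=\iota_\sigma\tilde q(t)=q(t)+d(t)w_\sigma .
\]
Apply Lemma~\ref{lem:lin}, and note that $\la w_\sigma,y\ra\to0$ uniformly on compact sets.
\end{proof}

Eliminating $d$ from \eqref{dil} gives an equation of the form \eqref{adj} for $q$. In block notation, its kernel is
\[
M(t,s)=\widetilde Q_{12}(t)\exp\Big(\int_t^s\big(\widetilde Q_{22}(t')-1\big)dt'\Big)\widetilde Q_{21}(s).
\]
Thus the memory term is present in the actual derivative of the cost. For \eqref{model} this leads to a description of adjoint arcs that is exact up to strictness of an inequality and smoothness of the arcs.

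\begin{theorem}\label{thm:model}
{\rm(a)} For the process \eqref{model} with $\ell=\ell(t,u)$, the arc $p$ in Theorem~\ref{thm:mp} can be chosen together with a Lipschitz function $d\colon[0,T]\to\R$ such that
\begin{equation}\label{hidden}
\|\dot p\|^2+\dot d^{\,2}\le\la p,\dot p\ra+d\dot d\quad\text{a.e.},\qquad d(T)=0 .
\end{equation}

{\rm(b)} Conversely, let $(p,d)\colon[0,T]\to E\oplus\R$ be a $C^1$ pair satisfying \eqref{hidden} with strict inequality at every $t$. Then there is a process \eqref{model} in $H=E\oplus\ell^2\oplus\R\nu$, satisfying {\rm(H2)} and with continuous $f=f(t)$, with the following property. Along its trajectory from the origin, $-p(t)$ is, for every $t$, the Hadamard gradient of the cost $\la-p(T),x(T)\ra$ with respect to the state at time $t$.
\end{theorem}

\begin{proof}
(a) In Proposition~\ref{prop:approx} we have $\dot p_k=(I-Q_k)p_k$, so $\|\dot p_k\|^2\le\la p_k,\dot p_k\ra$. Along a subsequence, the equi-Lipschitz functions $d_k:=\|p_k-p\|$ converge uniformly to some $d$ with $d(T)=0$. Then $\|p_k\|^2\to\|p\|^2+d^2$ pointwise. Also $\dot p_k\wto\dot p$ and $\dot d_k\wto\dot d$ in $L^2$, and $|\dot d_k|\le\|\dot p_k-\dot p\|$. Hence, for $t_1<t_2$,
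\[
\int_{t_1}^{t_2}\big(\|\dot p\|^2+\dot d^{\,2}\big)dt\le\liminf_k\int_{t_1}^{t_2}\|\dot p_k\|^2dt\le\frac12\Big[\|p\|^2+d^2\Big]_{t_1}^{t_2}.
\]
Differentiation gives \eqref{hidden}.

(b) Put $\tilde q:=-(p,d)$. The strict inequality says that $\|\tilde q-2\dot{\tilde q}\|<\|\tilde q\|$. Let $\mathbf e:=\tilde q/\|\tilde q\|$, and write $(\tilde q-2\dot{\tilde q})/\|\tilde q\|=\alpha\mathbf e+y$ with $y\perp\mathbf e$. The symmetric operator
\[
B:=\alpha(2\,\mathbf e\otimes\mathbf e-I)+\mathbf e\otimes y+y\otimes\mathbf e
\]
is norm-continuous in $t$. It satisfies $\|B\|^2=\alpha^2+\|y\|^2<1$ and $B\tilde q=\tilde q-2\dot{\tilde q}$. Therefore \eqref{dil} holds with $\widetilde Q:=(I+B)/2$ and $c=-p(T)$. Apply Proposition~\ref{prop:grad} with $\widetilde S^\pm:=\widetilde Q^{-1}-I$, $\zeta\equiv2$, and $f=a$.
\end{proof}

One might hope to restore the memoryless principle by using a larger set of bounded operators as the generalized derivative of the projection at nonsmooth points. The next example rules this out.

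\begin{example}\label{ex:vanish}
We construct a problem for \eqref{model} with a fixed convex body and a unique optimal control, for which the constraint is inactive on $[0,1]$. The classical adjoint equation on $[0,1]$ is then $\dot p=0$. Every absolutely continuous arc that obeys this equation on $[0,1]$ and satisfies conditions (iii) and (iv) of Theorem~\ref{thm:mp} has
\[
p=0\ \text{ on }[0,1],\qquad p(T)\ne0 .
\]
By Gronwall's inequality, such an arc satisfies no estimate $\|\dot p(t)\|\le k(t)\|p(t)\|$ with $k\in L^1$.

\emph{The dynamics.} Take $E=\R$ and identify $c=1\in E$ with $(1,0)\in\R^2$. Let $\widetilde S^\pm$ be constant with eigenvalues $1$ and $2$, where the eigenvector for $1$ makes the angle $\pm60^\circ$ with $c$. Let $\zeta=0$ on $[0,1]$. On $[1,T]$, let $\zeta$ consist of a triangular pulse of height $2$ followed by the negative of the same pulse.

The backward propagators $X^\pm$ of \eqref{dil} across the two pulses are positive definite and have the same eigenvectors as $\widetilde S^\pm$. The larger eigenvalue belongs to the direction $\pm60^\circ$. The ratio of the eigenvalues is
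\[
\exp\int\Big(\frac1{1+n}-\frac1{1+2n}\Big)dt,\qquad n:=\max\{|\zeta|-1,0\},
\]
where the integral is taken over one pulse. Choose the length of the pulses so that this ratio equals $\tan60^\circ/\tan15^\circ$. Then $X^\pm c$ makes the angle $\pm45^\circ$ with $c$, and so
\[
q(1)=\la c,X^+X^-c\ra=\la X^+c,X^-c\ra=0 .
\]

\emph{The control.} Let $x_0=0$, $U=[-1,1]$, and $f(t,u)=a(t)+b(t)u$, where
\[
b(t):=\epsilon(1-t)\sum_{i\ge1}(t/2)^ie_i\quad\text{for }t\le1,\qquad b(t):=0\quad\text{for }t\ge1,
\]
and $(e_i)$ is an orthonormal basis of $H$. The values of $b$ span a dense subspace of $H$. For small $\epsilon>0$, the constraint is inactive on $[0,1]$ for every control, and $x(1)=\int_0^1bu\,dt$.

Put $\rho:=\|u\|_{L^1(0,T)}$. For $\rho>0$, the point $x(1)/\rho$ lies in the closed convex hull of $\pm b([0,1])$, which is compact. By Proposition~\ref{prop:grad} and the Lipschitz dependence of $x(T)$ on $x(1)$, there is a continuous strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and
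\[
|\la c,x(T)-\bar x(T)\ra|<\rho\,\omega(\rho)\qquad\text{whenever }\rho>0 .
\]

\emph{The cost.} Let
\[
J:=\la c,x(T)\ra+\int_0^T\ell(u)\,dt,\qquad\ell(u):=\int_0^{2|u|}\omega(Ts)\,ds .
\]
The function $\ell$ is even, convex, and $C^1$, with $\ell(0)=\ell'(0)=0$ and $\ell(u)\ge|u|\,\omega(T|u|)$. Jensen's inequality gives $\int_0^T\ell(u)\,dt\ge T\ell(\rho/T)\ge\rho\,\omega(\rho)$. Hence $\bar u=0$ is the unique optimal control.

\emph{The multipliers.} Condition (iii) gives $\lambda=1$ and $p(T)=-c\ne0$. On $[0,1]$, condition (iv) says that $u\la p(t),b(t)\ra\le\ell(u)$ for all $u\in[-1,1]$. Thus $\la p(t),b(t)\ra=0$ there. Since $p$ is constant on $[0,1]$ and the values of $b$ span a dense subspace, $p=0$ on $[0,1]$.
\end{example}

\begin{remark}\label{rem:normal}
The example does not contradict conditions based on the normal coderivative of \cite{Mord}, which collects weak limits of $D\Pi_C(z_k)^*p_k$ with $p_k\wto p$. It does show how much they can lose. When $|\zeta(t)|>1$, we have $\widetilde Q_{12}(t)\ne0$. Taking $p_k=p+\kappa w_{\sigma_k}$ in \eqref{key} shifts the weak limit by $\kappa\widetilde Q_{12}(t)c$, for any real $\kappa$. So the normal coderivative of $\Pi_C$ contains a whole line, and it leaves $\la\dot p(t),c\ra$ unrestricted. In Theorem~\ref{thm:mp}, by contrast, the extra term is bounded through the later values of $p$, and the sign condition \eqref{sign} holds.
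\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Under (H1)--(H4), implicit sweeping processes in a separable Hilbert space obey a Pontryagin maximum principle for arbitrary closed convex moving sets, provided that the adjoint equation is allowed a memory term. For constant linear parts, compactness of $AF+K$ is exactly the condition under which this term can always be dropped.

The results have three limits. First, the projections in our counterexamples are not directionally differentiable in norm, and we do not claim that memory is needed for special sets such as the positive cone of $L^2$. Second, estimate \eqref{bound} is a necessary condition; we have not shown that every kernel satisfying it occurs. Third, coercivity of $A$ is used throughout, so the explicit sweeping process, which corresponds to $A=0$, is not covered.

\end{document}
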